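\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Be}{\mathrm{Beta}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{The number of clusters under latent Beta reinforcements\\ with arbitrary parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Beta-GOS process is a non-exchangeable species sampling sequence driven by independent $\Be(\alpha_n,\beta_n)$ weights. Airoldi, Costa, Bassetti, Leisen and Guindani found the asymptotic behavior of its number of clusters $K_n$ for three specifications of the parameters. We consider arbitrary parameter sequences. We give a necessary and sufficient condition for $K_n$ to have a nonzero scaling limit, show that the convergence is then almost sure, and characterize the parameters for which the limit is Gamma. We also decide whether the number of clusters stays finite for every sequence with $\inf_n\alpha_n>0$. The criterion involves an integral test of Kolmogorov type, and it requires no monotonicity or regular variation. It remains valid when $\alpha_n$ approaches zero up to an explicit rate, which we prove to be optimal. Under the same condition, we identify the limit laws of $\log K_n$ when $K_n$ diverges without a scaling limit.
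\end{abstract}

\noindent AMS CLASSIFICATION: Primary 60F15; secondary 60F05, 62F15

\section{Introduction}

In Bayesian nonparametric clustering, a prior is often selected by looking at the number $K_n$ of distinct values that it produces among $n$ observations. For the standard exchangeable priors, the growth of $K_n$ is known for all values of the parameters. Under a Dirichlet process, $K_n/\log n$ tends to the mass parameter. Under a Poisson--Dirichlet process with discount $\sigma\in(0,1)$, $K_n/n^\sigma$ tends to a positive random variable \citep{Pit06}.

Less is known without exchangeability. \citet{Air14} introduced the Beta-GOS process, in which observation $n+1$ is new with probability $r_n=W_1\cdots W_n$, for independent $W_i\sim\Be(\alpha_i,\beta_i)$. Their main theoretical result, Proposition 1, treats three specifications. If $\alpha_n=n+\theta-1$ and $\beta_n=1$, then $K_n/\log n$ converges in distribution to a Gamma$(\theta,1)$ variable. If instead $\beta_n=\beta>1$, or if both parameters are constant, then $K_n$ has a finite limit, whose Laplace transform they compute in the constant case.

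Several other works bear on the question. For the larger class of Generalized Ottawa Sequences (GOS), \citet{BCL10} prove a strong law and a central limit theorem for $K_n$, under the assumption that suitably rescaled sums of the $r_n$ converge. They also observe that $\sum_nE[r_n]<\infty$ keeps $K_n$ bounded. \citet{Sen21} obtains almost sure power laws for the degrees of weighted recursive trees, including those with the Beta weights that arise from preferential attachment. In that language, $K_n$ is the degree of the root. \citet{HK14} and \citet{LS19} study particular infinite products of Beta variables, and the latter represent the Gamma law in this way.

Whether $K_n$ stays bounded depends on the convergence of $\sum_nW_1\cdots W_n$. Such series are well understood for identically distributed factors \citep{GM00}. For other factors, the closest work we know is that of \citet{MW06}. In a study of random walks in random environment, they apply the iterated logarithm theorem of \citet{Fel43} to products of perturbed i.i.d.\ factors with bounded logarithms. They obtain one sufficient condition for convergence and another for divergence, and they point out that oscillating perturbations are not covered.

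In this paper, we replace the three specifications of \citet{Air14} by necessary and sufficient conditions on general parameter sequences. Section \ref{s:model} recalls the model. In Section \ref{s:main}, we determine all the parameters for which $K_n$ has a scaling limit. We then give an exact test for the finiteness of the number of clusters, under a lower bound on $\alpha_n$ whose order cannot be improved. In Section \ref{s:ex}, we work out all the specifications $\alpha_n=an^p$, $\beta_n=bn^q$ and discuss prior elicitation. Section \ref{s:end} states what is left open. All proofs are collected in the Appendix.

\section{The Beta-GOS process and its latent weights.}\label{s:model}

Let $(\alpha_n)$ and $(\beta_n)$ be any two positive sequences, let $W_n\sim\Be(\alpha_n,\beta_n)$ be independent, and let $G_0$ be a non-atomic probability measure. Given $W=(W_n)_{n\ge1}$, draw $X_1$ from $G_0$ and continue according to
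\[
P\{X_{n+1}\in\cdot\mid X_1,\dots,X_n,W\}=\sum_{j=1}^n(1-W_j)\Big(\prod_{i=j+1}^nW_i\Big)\delta_{X_j}(\cdot)+r_nG_0(\cdot),
\]
where $r_n=W_1\cdots W_n$ and $r_0=1$. Write $K_n$ for the number of distinct values among $X_1,\dots,X_n$, with $K_0=0$ and $K_\infty=\lim_nK_n$. Given $W$, the increments $K_{j+1}-K_j$ are independent Bernoulli$(r_j)$ variables. In particular,
\[
E[K_n]=\sum_{j=0}^{n-1}\prod_{i=1}^j\frac{\alpha_i}{\alpha_i+\beta_i},\qquad 1\le n\le\infty .
\]
The event $\{K_\infty<\infty\}$ has probability zero or one (Lemma \ref{l:red}).

Our results involve the following deterministic quantities. First, set
\[
D=\sum_{n\ge1}\frac{\beta_n}{\alpha_n(\alpha_n+\beta_n+1)},\qquad
N(y)=\#\{n:\alpha_n\le y<\alpha_n+\beta_n\},\quad y>0 .
\]
The $n$-th term of $D$ is the squared coefficient of variation of $W_n$. Second, with $\psi$ the digamma function, set $m_0=v_0=0$ and
\begin{align*}
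m_n&=-E[\log r_n]=\sum_{i=1}^n\{\psi(\alpha_i+\beta_i)-\psi(\alpha_i)\},\\
v_n&=\Var(\log r_n)=\sum_{i=1}^n\{\psi'(\alpha_i)-\psi'(\alpha_i+\beta_i)\}.
\end{align*}
If $D=\infty$, then $v_n\to\infty$; see \eqref{e:vV}.

\section{Clustering behavior for arbitrary Beta parameters.}\label{s:main}

\subsection{Scaling limits.}

The first result makes no assumption on the parameters.

\begin{theorem}\label{t:scale}
There exist constants $c_n\to\infty$ such that $K_n/c_n$ converges in distribution to a finite random variable, not almost surely zero, if and only if $D<\infty$ and $E[K_\infty]=\infty$. More precisely:
\begin{itemize}
\item[(a)] Let $D<\infty$. Then $r_n/E[r_n]$ converges a.s.\ to a strictly positive, nonconstant variable $Z$, with
\begin{equation}\label{e:mom}
E[Z^k]=\prod_{j=0}^{k-1}\prod_{n\ge1}\frac{1+j/\alpha_n}{1+j/(\alpha_n+\beta_n)},\qquad k=1,2,\dots
\end{equation}
If $E[K_\infty]<\infty$, all moments of $K_\infty$ are finite. If $E[K_\infty]=\infty$, then $K_n/E[K_n]\to Z$ a.s.\ and in $L^k$ for every $k$.
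\item[(b)] Two parameter sequences with $D<\infty$ give the same law of $Z$ if and only if their functions $N$ agree almost everywhere. In particular, $Z$ is Gamma distributed with shape $\theta$ if and only if the intervals $[\alpha_n,\alpha_n+\beta_n)$ partition $[\theta,\infty)$ up to a null set.
\item[(c)] Let $D=\infty$ and $K_\infty=\infty$ a.s. Then $K_n/E[K_n]\to0$ a.s.\ and, for every $A>1$,
\[
\lim_{n\to\infty}\ \sup_{c>0}P\{c\le K_n\le Ac\}=0 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:scale}. Part (a) uses a product martingale in the manner of \citet{Kak48}, and part (c) uses L\'evy's classical idea that adding an independent term can only reduce concentration.

For $\alpha_n=n+\theta-1$ and $\beta_n=1$ one has $E[K_n]\sim\theta\log n$, so the Gamma limit of \citet{Air14} holds almost surely. Part (b) shows that this limit is not tied to logarithmic growth. Take any increasing unbounded sequence with $\alpha_1=\theta$ and $\sum_n1/\alpha_n=\infty$, and put $\beta_n=\alpha_{n+1}-\alpha_n$. Then $D<\infty$ by \eqref{e:V}, and $K_n/\sum_{j\le n}\alpha_j^{-1}$ converges a.s.\ to a Gamma$(\theta,1)$ variable. The theorem also shows that a Beta-GOS with infinitely many clusters is never self-averaging: no ratio $K_n/c_n$ can tend to a positive constant.

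\subsection{Finitely or infinitely many clusters.}

When $D<\infty$, Theorem \ref{t:scale} says that $K_\infty$ is finite exactly when its mean is finite. This fails for $D=\infty$. To state the correct criterion, define
\begin{equation}\label{e:I}
f(t)=-\log\sum_{n:\,v_n\ge t}e^{-m_n},\qquad
g(t)=\max\Big\{2,\frac{f(t)}{\sqrt t}\Big\},\qquad
I=\int_1^\infty g(t)e^{-g(t)^2/2}\,\frac{dt}{t}.
\end{equation}
If $\sum_ne^{-m_n}=\infty$, this means $f\equiv-\infty$ and $I=\infty$. We shall assume
\begin{equation}\label{e:F}
\liminf_{n\to\infty}\frac{\alpha_n\sqrt{v_n}}{(\log\log v_n)^{3/2}}>0 .
\end{equation}
When $D=\infty$ and $\inf_n\alpha_n>0$, this condition holds whatever the $\beta_n$ are. Finally, define constants $d_n$ and probability measures $\pi_n$ on $[0,1]$ by
\[
d_n=\sum_{j=0}^{n-1}e^{-m_j},\qquad \pi_n=\frac1{d_n}\sum_{j=0}^{n-1}e^{-m_j}\delta_{v_j/v_n}.
\]

\begin{theorem}\label{t:test}
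Suppose that $D=\infty$ and that \eqref{e:F} holds.
\begin{itemize}
\item[(a)] If $I<\infty$, then $K_\infty<\infty$ a.s. If $I=\infty$, then $K_\infty=\infty$ a.s.
\item[(b)] If $I=\infty$, the process can be constructed together with a standard Brownian motion $B$ so that
\begin{equation}\label{e:strong}
\log K_n=\log\sum_{j=0}^{n-1}e^{B(v_j)-m_j}+O\Big(\sqrt{v_n/\log\log v_n}\Big)\qquad\text{a.s.}
\end{equation}
Every subsequence has a further subsequence along which $\pi_n$ satisfies a large deviation principle with speed $\sqrt{v_n}$ and some rate function $J$. Along any such subsequence,
\begin{equation}\label{e:lim}
\frac{\log K_n-\log d_n}{\sqrt{v_n}}\ \stackrel{d}{\longrightarrow}\ \max_{0\le t\le1}\{B(t)-J(t)\}.
\end{equation}
\end{itemize}
\end{theorem}

The proof occupies Appendices \ref{a:brown} and \ref{a:test}. Combining the two theorems, we obtain for every Beta-GOS with $\inf_n\alpha_n>0$:
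\[
K_\infty<\infty\ \text{ a.s.}\quad\Longleftrightarrow\quad E[K_\infty]<\infty,\ \text{ or }\ D=\infty\text{ and }I<\infty .
\]

The integral in \eqref{e:I} is that of Kolmogorov's test for the upper functions of Brownian motion. The main point is the choice of the boundary $f$. Being the negative logarithm of a tail sum, it is nondecreasing however irregular the parameters are, and its crossings turn out to decide the convergence of $\sum_nr_n$. Condition \eqref{e:F} is the analogue of the bound that \citet{Fel43} imposes on bounded summands, with $1/\alpha_n$ as the size of the $n$-th summand. Its order cannot be lowered.

\begin{proposition}\label{p:sharp}
Let $\eta$ be a positive nonincreasing function with $\eta(t)\to0$ as $t\to\infty$. There is a Beta-GOS with $D=\infty$ and
\[
\alpha_n\sqrt{v_n}\ge\eta(v_n)(\log\log v_n)^{3/2}\quad\text{for all large }n,
\]
for which $I=\infty$ and yet $K_\infty<\infty$ a.s.
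\end{proposition}

The construction is given in Appendix \ref{a:sharp}.

\section{Examples and prior specification.}\label{s:ex}

The power specifications can now be described completely. Below, $\mathcal N$ is a standard normal variable.

\begin{corollary}\label{c:power}
Let $\alpha_n=an^p$ and $\beta_n=bn^q$, with $a,b>0$ and $p,q\in\mathbb R$. If $q<p-1$, then $K_n/n$ has an a.s.\ positive limit. If $q>p-1$, then $K_\infty<\infty$ a.s. For $q=p-1$ there are three cases.
\begin{itemize}
\item[(a)] Let $p>0$. If $b<a$, then $K_n/n^{1-b/a}$ has an a.s.\ positive finite limit. If $b=a$, the same holds for $K_n/\log n$. If $b>a$, then $K_\infty<\infty$ a.s.
\item[(b)] Let $p=0$, and put $\chi=b\psi'(a)$ and $\sigma^2=-b\psi''(a)$. Then $K_\infty<\infty$ a.s.\ if and only if $\chi>1$. Otherwise,
\[
\frac{\log K_n-(1-\chi)\log n}{\sigma\sqrt{\log n}}\ \stackrel d\longrightarrow\
\begin{cases}\mathcal N&\text{if }\chi<1,\\ |\mathcal N|&\text{if }\chi=1.\end{cases}
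\]
\item[(c)] Let $p<0$. Then $K_\infty<\infty$ a.s.\ for all $a$ and $b$.
\end{itemize}
\end{corollary}

See Appendix \ref{a:power} for the proof. \citet{Air14} recommend choosing the parameters through $E[K_n]$. When $E[K_n]\to\infty$, Theorem \ref{t:scale} shows that this gives the right order of magnitude of $K_n$ if and only if $D<\infty$. The discrepancy can otherwise be large. For $\alpha_n=1$ and $\beta_n=b/n$ with $6/\pi^2<b<1$, the mean grows like $n^{1-b}$, although only finitely many clusters ever appear.

Close to the threshold in (b), even the series $\sum_ne^{-m_n}$ gives the wrong answer. Let $c>0$, $\alpha_n=a$ and, for large $n$,
\[
\beta_n=\frac1{n\psi'(a)}\bigg(1+c\sqrt{\frac{\log\log\log n}{\log n}}\bigg).
\]
With $\kappa=-\psi''(a)/\psi'(a)$, Taylor's formula gives $v_n\sim\kappa\log n$ and $m_n-\log n\sim2c\sqrt{\log n\,\log\log\log n}$. Thus $\sum_ne^{-m_n}<\infty$ for every $c$, and $f(t)\sim2c\sqrt{(t\log\log t)/\kappa}$. By Theorem \ref{t:test}, $K_\infty$ is finite if $2c^2>\kappa$ and infinite if $2c^2<\kappa$. This example is the counterpart of the threshold in Theorem 6 of \citet{MW06}.

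\section{Concluding remarks.}\label{s:end}

The series $D$ separates two kinds of Beta-GOS prior. If it converges, a diverging $K_n$ is asymptotically its mean times a single random factor. If it diverges, no deterministic rescaling stabilizes a diverging $K_n$, and the natural object is $\log K_n$.

The existence of a scaling limit is settled for all parameters. The finiteness of $K_\infty$ is settled except when $D=\infty$, $E[K_\infty]=\infty$ and \eqref{e:F} fails, which forces $\liminf_n\alpha_n=0$. In that range we treat only the power specifications. Proposition \ref{p:sharp} shows that a general criterion there would have to differ from \eqref{e:I}.

\appendix
\section{Appendix: Proofs and auxiliary results}

\subsection{The latent series and its Mellin transform}

Put $R_n=\sum_{j=0}^{n-1}r_j$ for $n\le\infty$. The following reduction is standard; compare Section 5 of \citet{BCL10}.

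\begin{lemma}\label{l:red}
Either $R_\infty$ and $K_\infty$ are both a.s.\ finite, or both are a.s.\ infinite and $K_n/R_n\to1$ a.s.
\end{lemma}

\begin{proof}
Since every $W_i$ is positive, $\{R_\infty<\infty\}$ is a tail event of $W$ and has probability zero or one. Condition on $W$. If $R_\infty<\infty$, apply the Borel--Cantelli lemma. If $R_\infty=\infty$, note that the variance of $K_{j+1}-K_j$ is at most $r_j$ and that $\sum_jr_j/R_{j+1}^2\le2$. Kolmogorov's strong law then gives $(K_n-R_n)/R_n\to0$.
\end{proof}

The sequence $M_n=r_n/E[r_n]$ is a positive martingale with mean one. Let $N_n(y)$ be defined as $N(y)$, using only the first $n$ intervals. For $\operatorname{Re}s\ge0$,
\begin{equation}\label{e:beta}
E[W_i^s]=\frac{\Gamma(\alpha_i+s)\Gamma(\alpha_i+\beta_i)}{\Gamma(\alpha_i)\Gamma(\alpha_i+\beta_i+s)}
=\exp\int_{\alpha_i}^{\alpha_i+\beta_i}\{\psi(y)-\psi(y+s)\}\,dy .
\end{equation}
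Since $\psi(y+s)-\psi(y)=\sum_{k\ge0}s/\{(y+k)(y+k+s)\}$, we obtain
\begin{equation}\label{e:mellin}
E[M_n^s]=\exp\int_0^\infty h_s(y)N_n(y)\,dy,
\end{equation}
where
\begin{equation}\label{e:h}
h_s(y)=\frac sy+\psi(y)-\psi(y+s)=\sum_{k\ge0}\frac{s(s-1)}{(y+k)(y+k+1)(y+k+s)} .
\end{equation}
In particular $h_2(y)=1/\{y(y+1)\}$, and
\begin{equation}\label{e:V}
V_n:=\int_0^\infty h_2(y)N_n(y)\,dy=\sum_{i=1}^n\log\Big(1+\frac{\beta_i}{\alpha_i(\alpha_i+\beta_i+1)}\Big).
\end{equation}
Hence $D<\infty$ if and only if $(V_n)$ is bounded, that is, if and only if $h_2N$ is integrable. Moreover,
\begin{equation}\label{e:vV}
v_n=\int_0^\infty\sum_{k\ge0}\frac2{(y+k)^3}\,N_n(y)\,dy\ge V_n .
\end{equation}

\subsection{Proof of Theorem \ref{t:scale}}\label{a:scale}

\emph{Proof of Theorem \ref{t:scale} (a).} For a positive integer $k$,
\[
E[M_n^k]=\prod_{j=0}^{k-1}\prod_{i=1}^n\Big(1+\frac{j\beta_i}{\alpha_i(\alpha_i+\beta_i+j)}\Big)\le e^{k(k-1)D/2}.
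\]
So $M_n$ converges a.s.\ and in every $L^k$ to a variable $Z$ with moments \eqref{e:mom}. The tail event $\{Z=0\}$ has probability zero because $E[Z]=1$. The variable $Z$ is not constant because $E[Z^2]>1$.

The ratio
\begin{equation}\label{e:avg}
\frac{R_n}{E[K_n]}=\frac{\sum_{j<n}E[r_j]M_j}{\sum_{j<n}E[r_j]}
\end{equation}
is an average of the $M_j$, so it is bounded in every $L^k$. Given $W$, the $k$-th factorial moment of $K_n$ is at most $R_n^k$. As $E[K_n]\ge1$, it follows that $K_n/E[K_n]$ is bounded in every $L^k$. This proves the assertion when $E[K_\infty]<\infty$. When $E[K_\infty]=\infty$, the average \eqref{e:avg} tends to $Z>0$ a.s. Then $R_\infty=\infty$, and Lemma \ref{l:red} gives $K_n/E[K_n]\to Z$ a.s. Convergence in $L^k$ follows from uniform integrability.

\medskip
\noindent\emph{Proof of Theorem \ref{t:scale} (b).} By \eqref{e:h}, for each $s$ with $\operatorname{Re}s\ge0$ there is a constant $C_s$ such that $|h_s|\le C_sh_2$. We can therefore pass to the limit in \eqref{e:mellin}:
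\[
E[Z^s]=\exp\int_0^\infty h_s(y)N(y)\,dy .
\]
Taking $s$ purely imaginary shows that $N$ determines the law of $\log Z$. Conversely, for $s>0$,
\[
\frac1s\log\frac{E[Z^{s+1}]}{E[Z^s]}=\int_0^\infty\frac{N(y)}{y(y+s)}\,dy=\int_0^\infty e^{-sx}\int_0^\infty e^{-xy}\,\frac{N(y)}y\,dy\,dx .
\]
Two applications of the uniqueness theorem for Laplace transforms show that the law of $Z$ determines $N$ almost everywhere.

For $\alpha_n=n+\theta-1$ and $\beta_n=1$, the function $N$ is the indicator of $[\theta,\infty)$, and \eqref{e:mom} telescopes to $\prod_{j<k}(1+j/\theta)$. These moments determine the Gamma law with shape $\theta$ and mean one. Since $E[Z]=1$ always, the last assertion of (b) follows from the first.

\medskip
\noindent\emph{Proof of Theorem \ref{t:scale} (c).} By \eqref{e:h}, $h_{1/2}\le-h_2/8$, so $E[M_n^{1/2}]\le e^{-V_n/8}\to0$. The a.s.\ limit of the martingale $M_n$ is therefore zero. Now \eqref{e:avg} and Lemma \ref{l:red} give $K_n/E[K_n]\to0$ a.s.

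For real $u\ne0$,
\[
\operatorname{Re}h_{iu}(y)=-\sum_{k\ge0}\frac{u^2}{(y+k)\{(y+k)^2+u^2\}}\le-\frac{u^2}{2(1+u^2)}\,h_2(y).
\]
Hence $|E[r_j^{iu}]|=|E[M_j^{iu}]|\to0$ as $j\to\infty$. Let $Q(\xi,l)=\sup_xP\{x\le\xi\le x+l\}$. Esseen's inequality \citep[Chapter 1]{Pet95} states that $Q(\xi,l)\le Cl\int_{-1/l}^{1/l}|E[e^{iu\xi}]|\,du$, with $C$ an absolute constant. Thus $Q(\log r_j,l)\to0$ for every $l>0$.

Fix $j$. For $n>j$ write $R_n=R_j+r_jT_{j,n}$, where $T_{j,n}=\sum_{i=j}^{n-1}r_i/r_j$ is independent of $r_j$. By Lemma \ref{l:red}, $K_n/(r_jT_{j,n})\to1$ a.s. Consequently,
\begin{align*}
\limsup_n\sup_{c>0}P\{c\le K_n\le Ac\}
&\le\limsup_n\sup_{c>0}P\{c/2\le r_jT_{j,n}\le2Ac\}\\
&\le Q(\log r_j,\log(4A)).
\end{align*}
Letting $j\to\infty$ proves (c).

It remains to check the equivalence stated at the beginning of the theorem. Sufficiency is contained in (a). If a limit that is not a.s.\ zero exists, then $K_\infty=\infty$ a.s., and so $E[K_\infty]=\infty$. If $D$ were infinite, (c) would show that the limit gives no mass to any interval $(1/A,A)$, a contradiction. \qed

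\subsection{An integral test for exponential Brownian series}\label{a:brown}

Set
\[
L(t)=\log\log(t+e^e),\qquad\eps(t)=\sqrt{t/L(t)},\qquad H(x)=(x\vee2)\,e^{-(x\vee2)^2/2},
\]
and let $I(F)=\int_1^\infty H(F(t)/\sqrt t)\,dt/t$ for measurable $F:[1,\infty)\to[-\infty,\infty)$. The integral in \eqref{e:I} is $I(f)$. We need three elementary facts.

First, the derivative of $\eps^2$ lies in $[0,1]$, so
\begin{equation}\label{e:eps}
0\le\eps(t)-\eps(s)\le\sqrt{t-s},\qquad0\le s\le t .
\end{equation}
Second, $H$ is nonincreasing, and $\log H$ is $2\sqrt L$-Lipschitz on $(-\infty,2\sqrt L]$ for any $L\ge1$. Therefore $H(x-c/\sqrt L)\le e^{2c}\{H(x)+H(2\sqrt L)\}$ for $c\ge0$. Since $\int_1^\infty H(2\sqrt{L(t)})\,dt/t<\infty$, we get
\begin{equation}\label{e:stab}
I(F)<\infty\iff I(F+c\eps)<\infty,\qquad c\in\mathbb R .
\end{equation}
Third, if $\bar\Phi$ is the standard normal tail, then $e^{z^2/2}\bar\Phi(z)$ is decreasing, so
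\begin{equation}\label{e:tail}
\bar\Phi(\lambda z)\le e^{-(\lambda^2-1)z^2/2}\,\bar\Phi(z),\qquad z\ge0,\ \lambda\ge1 .
\end{equation}

The next lemma is a form of Kolmogorov's test in which $F(t)/\sqrt t$ need not be monotone. Tests under weakened monotonicity are known \citep{Kep97}, and the first passage argument in part (i) comes from \citet[Section 1.8]{IM65}. We prove the version that we need.

\begin{lemma}\label{l:kolm}
Let $F:[1,\infty)\to\mathbb R$ be nondecreasing and let $c\ge0$.
\begin{itemize}
\item[(i)] If $I(F)<\infty$, then a.s.\ $B(t)<F(t)-c\eps(t)$ for all large $t$.
\item[(ii)] If $I(F)=\infty$, then a.s.\ $B(t)\ge F(t)+c\eps(t)$ for arbitrarily large $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The part of the integral $I(F)$ over $[t/2,t]$ is at least $(\log2)H(\sqrt2F(t)^+/\sqrt t)$. It tends to zero, so $F(t)/\sqrt t\to\infty$. Put $F_1=F-2c\eps$, so that $I(F_1)<\infty$ by \eqref{e:stab}. For large $T$, the nondecreasing function $G=F-c\eps(2T)$ satisfies
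\[
2\sqrt t\le F_1(t)\le G(t)\le F(t)-c\eps(t),\qquad T/2\le t\le2T .
\]
The first passage time $\sigma_x$ of $B$ at a level $x>0$ has density $q(x,t)=x(2\pi t^3)^{-1/2}e^{-x^2/(2t)}$. For $x\ge2\sqrt t$ this equals $H(x/\sqrt t)/(t\sqrt{2\pi})$ and decreases in $x$.

Let $E_T$ be the event that $B(t)\ge G(t)$ for some $t\in[T,2T]$, and take a partition $T=t_0<\dots<t_l=2T$. On $E_T$ there is a smallest $i<l$ with $\sigma_{G(t_i)}\le t_{i+1}$. If $i\ge1$, then $\sigma_{G(t_i)}\ge\sigma_{G(t_{i-1})}>t_i$. Hence
\[
P(E_T)\le P\{\sigma_{G(T)}\le T\}+\sum_{i=0}^{l-1}\int_{t_i}^{t_{i+1}}q(G(t_i),t)\,dt .
\]
As the mesh tends to zero, the sum tends to $\int_T^{2T}q(G(t),t)\,dt$ by bounded convergence. Since $P\{\sigma_x\le t\}=2\bar\Phi(x/\sqrt t)$, inequality \eqref{e:tail} gives $P\{\sigma_{G(T)}\le T/2\}\le\frac12P\{\sigma_{G(T)}\le T\}$. Thus
\[
P\{\sigma_{G(T)}\le T\}\le2\int_{T/2}^Tq(G(T),t)\,dt\le2\int_{T/2}^Tq(G(t),t)\,dt .
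\]
Altogether, $P(E_T)\le\int_{T/2}^{2T}H(F_1(t)/\sqrt t)\,dt/t$. This is summable over $T=2^k$, and the Borel--Cantelli lemma proves (i).

(ii) The process $Y(s)=e^{-s/2}B(e^s)$ is Gaussian and Markov, with covariance $e^{-|s-s'|/2}$. Define
\[
\gamma(s)=\max\big\{2,\,e^{-s/2}(F+c\eps)(e^s)\big\},\qquad
\zeta_k=\int_k^{k+1}\gamma(s)^2\,\ind\{Y(s)\ge\gamma(s)\}\,ds .
\]
On $[2,\infty)$, the function $x^2\bar\Phi(x)$ is bounded above and below by positive multiples of $H(x)$. So \eqref{e:stab} gives $\sum_kE[\zeta_k]=\infty$.

Take $s,s'\in[k,k+1]$ with $u=\gamma(s)\le w=\gamma(s')$. Put $z=(u+w)/2$ and $\rho=e^{-|s-s'|/2}$. We have $uw\le z^2$ and $(1-\rho)/(1+\rho)\ge|s-s'|/5$. Also, $x^4\bar\Phi(x)$ is decreasing on $[2,\infty)$. Considering the sum $Y(s)+Y(s')$ and using \eqref{e:tail}, we find
\[
u^2w^2P\{Y(s)\ge u,\,Y(s')\ge w\}\le z^4\,\bar\Phi\Big(z\sqrt{\tfrac2{1+\rho}}\Big)\le u^4\,\bar\Phi(u)\,e^{-u^2|s-s'|/10}.
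\]
Integrate first in $s'$ and then in $s$, and double the result to account for the opposite ordering. This gives $E[\zeta_k^2]\le40E[\zeta_k]$. By the Cauchy--Schwarz inequality, the events $A_k=\{\zeta_k>0\}$ satisfy $P(A_k)\ge E[\zeta_k]/40$. Hence $\sum_kP(A_k)=\infty$.

The inequality of \citet{Geb41} states that, for a Gaussian pair with correlation $\rho$, square integrable functions of the two coordinates have correlation at most $|\rho|$. Together with the Markov property it gives, for $l>k$,
\[
\Cov(\ind_{A_k},\ind_{A_l})=\Cov\big(P(A_k\mid Y(k+1)),P(A_l\mid Y(l))\big)\le e^{-(l-k-1)/2}\sqrt{P(A_k)P(A_l)} .
\]
Bounding the square root by $\{P(A_k)+P(A_l)\}/2$, we see that the variance of $\sum_{k\le n}\ind_{A_k}$ is at most a constant times its mean. By Chebyshev's inequality, infinitely many $A_k$ occur a.s.
\end{proof}

We now pass from boundary crossings to series.

\begin{lemma}\label{l:series}
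Suppose $v_n\to\infty$, let $f$ and $I$ be as in \eqref{e:I}, and let $c\ge0$.
\begin{itemize}
\item[(i)] If $I<\infty$, then $\sum_ne^{B(v_n)-m_n+c\eps(v_n)}<\infty$ a.s.
\item[(ii)] If $I=\infty$, then $\sum_ne^{B(v_n)-m_n-c\eps(v_n)}=\infty$ with positive probability.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Here $f$ is finite and nondecreasing. By \eqref{e:eps}, the terms with $j\le v_n<j+1$ add up to at most
\[
\exp\{B(j)-f(j)+c\eps(j)+c+\omega_j\},\qquad\omega_j=\max_{j\le t\le j+1}\{B(t)-B(j)\}.
\]
The reflection principle and the Borel--Cantelli lemma give $\omega_j=O(\sqrt{\log j})$ a.s. By Lemma \ref{l:kolm}(i), applied with $c+1$, the bound is eventually at most $\exp\{-\eps(j)+c+\omega_j\}$. This is summable over the integers $j$.

(ii) Put $p=\bar\Phi(c)$. A variable with values in $[0,1]$ and mean at least $p$ is at least $p/2$ with probability at least $p/2$. Hence, for summable weights $w_n\ge0$ and any events $E_n$ of probability at least $p$,
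\begin{equation}\label{e:frac}
P\Big\{\sum_nw_n\ind_{E_n}\ge\frac p2\sum_nw_n\Big\}\ge\frac p2 .
\end{equation}
Suppose first that $\sum_ne^{-m_n}=\infty$. Apply \eqref{e:frac} with $E_n=\{B(v_n)\ge c\sqrt{v_n}\}$ and $w_n=e^{-m_n}\ind\{n<l\}$. Since $\eps(t)\le\sqrt t$, the series is at least $pd_l/2$ with probability at least $p/2$. Letting $l\to\infty$ proves the claim.

Now suppose that $\sum_ne^{-m_n}<\infty$. Then $f$ is finite, nondecreasing and left-continuous, so the set $\{(t,x):x\ge f(t)+c\eps(t)\}$ is closed. Fix $T\ge1$. By Lemma \ref{l:kolm}(ii),
\[
\tau=\inf\{t\ge T:B(t)\ge f(t)+c\eps(t)\}
\]
is an a.s.\ finite stopping time, and $B(\tau)\ge f(\tau)+c\eps(\tau)$. Condition on the path up to $\tau$. For each $n$ with $v_n\ge\tau$, the event $E_n=\{B(v_n)-B(\tau)\ge c\sqrt{v_n-\tau}\}$ has conditional probability at least $p$. On $E_n$, \eqref{e:eps} gives $B(v_n)-c\eps(v_n)\ge f(\tau)$. By the definition of $f$, the weights $w_n=e^{f(\tau)-m_n}$ of these indices add up to one. So \eqref{e:frac} yields
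\[
P\Big\{\sum_{n:\,v_n\ge T}e^{B(v_n)-m_n-c\eps(v_n)}\ge\frac p2\Big\}\ge\frac p2 .
\]
These events decrease as $T$ increases. On their intersection, which has probability at least $p/2$, the tails of the series do not tend to zero, so the series diverges.
\end{proof}

\subsection{Proof of Theorem \ref{t:test}}\label{a:test}

We use the following theorem of \citet{Sak84}, as stated in \citet[Theorem 1]{Zai02}. Let $\lambda>0$ and let $\xi_1,\dots,\xi_l$ be independent centered variables such that
\begin{equation}\label{e:sakh}
\lambda E[|\xi_i|^3e^{\lambda|\xi_i|}]\le E[\xi_i^2]<\infty,\qquad i=1,\dots,l .
\end{equation}
Then they can be constructed together with independent centered Gaussian variables $\xi_i'$ of the same variances, in such a way that $\Delta=\max_{j\le l}|\sum_{i\le j}(\xi_i-\xi_i')|$ satisfies
\begin{equation}\label{e:sakh2}
E[e^{c_1\lambda\Delta}]\le1+\lambda\Big(\sum_{i\le l}E[\xi_i^2]\Big)^{1/2},
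\end{equation}
where $c_1>0$ is an absolute constant.

\begin{lemma}\label{l:couple}
Suppose that $v_n\to\infty$ and that \eqref{e:F} holds. There are a deterministic constant $c$ and a coupling of $W$ with a Brownian motion $B$ such that, a.s.,
\[
|\log r_n+m_n-B(v_n)|\le c\,\eps(v_n)\qquad\text{for all large }n .
\]
\end{lemma}

\begin{proof}
Let $\xi_n=\log W_n-E[\log W_n]$. Fix $n$ for the moment, and write $\sigma^2=E[\xi_n^2]$ and $a=\min(\alpha_n,1)$. By \eqref{e:beta}, the cumulants of $\xi_n$ of order $j\ge2$ satisfy
\[
\frac{|\kappa_j|}{j!}=\int_{\alpha_n}^{\alpha_n+\beta_n}\sum_{k\ge0}\frac{dy}{(y+k)^{j+1}}\le\frac{\sigma^2}{2a^{j-2}} .
\]
Also $\sigma^2\le\psi'(\alpha_n)\le2/a^2$. The cumulant series represents $\log E[e^{z\xi_n}]$ for $|z|<\alpha_n$, so $\log E[e^{\pm a\xi_n/2}]\le a^2\sigma^2/4\le1/2$. It follows that $E[\cosh(a\xi_n/2)-1]\le a^2\sigma^2/2$. The constant $C_0=\sup_{x>0}x^3e^{x/4}/\{\cosh(x/2)-1\}$ is finite, and we obtain
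\[
E[|\xi_n|^3e^{a|\xi_n|/4}]\le\frac{C_0\sigma^2}{2a}.
\]
Thus $\xi_n$ satisfies \eqref{e:sakh} whenever $\lambda\le c_0\min(\alpha_n,1)$, where $c_0=\min(1/4,2/C_0)$.

Consider the finite blocks $\mathcal B_k=\{n:2^k\le v_n<2^{k+1}\}$ and put $\lambda_k=\delta2^{-k/2}(\log k)^{3/2}$. By \eqref{e:F}, we can choose $\delta>0$ and $k_0$ so that $\lambda_k\le c_0\min(\alpha_n,1)$ for all $k\ge k_0$ and $n\in\mathcal B_k$. Apply Sakhanenko's construction independently in each of these blocks, and call the error $\Delta_k$, with $\Delta_k=0$ for an empty block. For the finitely many earlier indices, take independent Gaussian variables with the right variances. Interpolating with independent Brownian bridges gives a Brownian motion with $B(v_n)-B(v_{n-1})=\xi_n'$.

The total variance in $\mathcal B_k$ is at most $2^{k+1}$. By \eqref{e:sakh2} and Markov's inequality,
\[
P\Big\{\Delta_k>\frac{2\log k}{c_1\lambda_k}\Big\}\le\frac{1+\sqrt2\,\delta(\log k)^{3/2}}{k^2},
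\]
which is summable. So a.s.\ $\Delta_k\le2(c_1\delta)^{-1}\sqrt{2^k/\log k}$ for all large $k$. These bounds grow geometrically, so their sum up to $k$ is at most a deterministic multiple of $\eps(2^k)$. The finitely many remaining errors add up to an a.s.\ finite quantity, which is eventually smaller than $\eps(2^k)$. Since $\eps(2^k)\le\eps(v_n)$ for $n\in\mathcal B_k$, the lemma follows.
\end{proof}

\noindent\emph{Proof of Theorem \ref{t:test} (a).} Take the coupling of Lemma \ref{l:couple} and generate the observations given $W$. Almost surely, for large $n$,
\[
e^{B(v_n)-m_n-c\eps(v_n)}\le r_n\le e^{B(v_n)-m_n+c\eps(v_n)} .
\]
By Lemma \ref{l:series}, $R_\infty$ is a.s.\ finite if $I<\infty$, and infinite with positive probability if $I=\infty$. Lemma \ref{l:red} completes the proof.

\medskip
\noindent\emph{Proof of Theorem \ref{t:test} (b).} Since $\eps$ is nondecreasing and unbounded, Lemma \ref{l:couple} gives $\max_{j<n}|\log r_j+m_j-B(v_j)|=O(\eps(v_n))$ a.s. Together with $K_n/R_n\to1$, this is \eqref{e:strong}. By Brownian scaling, the left side of \eqref{e:lim} therefore differs by an a.s.\ vanishing term from a variable distributed as $\Lambda_n(B)$, where
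\[
\Lambda_n(\phi)=\frac1{\sqrt{v_n}}\log\int_{[0,1]}e^{\sqrt{v_n}\,\phi(t)}\,\pi_n(dt).
\]
For any speed tending to infinity, every sequence of probability measures on a compact metric space has a subsequence that satisfies a large deviation principle \citep[Lemma 4.1.23]{DZ98}. Along such a subsequence, Varadhan's lemma \citep[Theorem 4.3.1]{DZ98} gives $\Lambda_n(\phi)\to\max_{[0,1]}(\phi-J)$ for every continuous $\phi$. Applying this to each Brownian path proves \eqref{e:lim}. \qed

\subsection{Proof of Proposition \ref{p:sharp}}\label{a:sharp}

When \eqref{e:F} fails, the skewness of $\log r_n$ can make its upper tail lighter than the Gaussian tail by an unbounded factor at the relevant level. The construction exploits this factor. Put
\[
\ell_k=\big\lceil\log^2(k+1)+2\eta(4^k)^2\log^3k\big\rceil,\qquad a_k=2^{-k}\sqrt{\ell_k},
\]
so that $\ell_k/\log k\to\infty$ and $\ell_k/\log^3k\to0$. Arrange the weights in stages $k=1,2,\dots$. Stage $k$ consists, in this order, of
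\begin{itemize}
\item $4^k$ weights with law $\Be(1,1)$;
\item $\ell_k$ weights with law $\Be(a_k,1)$;
\item $n_k\ge0$ \emph{idle} weights with law $\Be(1,2^{-n})$, where $n$ is the position of the weight in the whole sequence.
\end{itemize}
The numbers $n_k$ are chosen below. Whatever they are, $D=\infty$, and the total contribution of the idle weights to $m_n$ and to $v_n$ is at most an absolute constant $C$.

Let $S_k$ be the sum of $-\log W_n$ over the non-idle weights of the first $k$ stages. It is a sum of independent exponential variables, with mean $\mu_k\ge4^k$ and variance $\tau_k=2\sum_{j=1}^k4^j$. Its law does not depend on the $n_j$. For large $k$, the weights of the second kind in stage $k$ have $4^k\le v_n\le3\cdot4^k$, and hence
\[
\alpha_n\sqrt{v_n}\ge\sqrt{\ell_k}\ge\sqrt2\,\eta(4^k)(\log k)^{3/2}\ge\eta(v_n)(\log\log v_n)^{3/2}.
\]
All other weights have $\alpha_n=1$, so the required bound holds for all large $n$.

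For large $k$, define $x_k>2$ by $x_k^{-1}e^{-x_k^2/2}=1/k$, so that $x_k^2\sim2\log k$. Put $y_k=\mu_k-x_k\sqrt{\tau_k}$ and $\lambda=x_k/\sqrt{\tau_k}$. Under the probability measure with density $e^{-\lambda S_k}/E[e^{-\lambda S_k}]$, the exponential summands remain independent and their rates increase by $\lambda$. Among them, $4^k$ add up to a Gamma variable with shape $4^k$ and rate $1+\lambda$. By Stirling's formula, its density is at most $(1+\lambda)2^{-k}$, and the same bound holds for the density of $S_k$ under the new measure. Changing the measure back gives, for large $k$,
\[
P\{S_k\le y_k\}\le E[e^{-\lambda S_k}]\,\frac{1+\lambda}{2^k}\int_{-\infty}^{y_k}e^{\lambda y}\,dy\le\frac4{x_k}\,e^{-x_k^2}\,E[e^{-\lambda(S_k-\mu_k)}].
\]
A summand of rate $a$ contributes $u-\log(1+u)$ to the logarithm of the last expectation, where $u=\lambda/a$. This is always at most $u^2/2$, and it is at most $u^2/2-u^3/6$ if $u\le1/2$. We use the second bound for the $\ell_k$ summands of rate $a_k$. For these, $u_k=\lambda/a_k$ is of order $\sqrt{(\log k)/\ell_k}$, so $u_k\to0$ and $\ell_ku_k^3\to\infty$. Since $\lambda^2\tau_k=x_k^2$, we obtain
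\[
P\{S_k\le y_k\}\le\frac{4\delta_k}k,\qquad\delta_k=e^{-\ell_ku_k^3/6}\to0 .
\]

Choose a set $\mathcal A$ of large integers with $\sum_{k\in\mathcal A}1/k=\infty$ and $\sum_{k\in\mathcal A}\delta_k/k<\infty$. For instance, take a union of disjoint finite sets $\mathcal A_j$ on which $\delta_k\le2^{-j}$ and for which $1\le\sum_{k\in\mathcal A_j}1/k\le2$. We may assume that $y_k\ge k$ on $\mathcal A$. Set $n_k=\lceil e^{y_k-k}\rceil$ for $k\in\mathcal A$, and $n_k=0$ otherwise.

By the Borel--Cantelli lemma, a.s.\ $S_k>y_k$ for all large $k\in\mathcal A$. The idle weights of such a stage contribute at most $n_ke^{-S_k}\le2e^{-k}$ to $R_\infty$. The expected contribution of the non-idle weights of stage $k+1$ is at most $(4^{k+1}+\ell_{k+1})2^{-4^k}$, which is summable. So $R_\infty<\infty$ a.s., and $K_\infty<\infty$ a.s.\ by Lemma \ref{l:red}.

On the other hand, for $k\in\mathcal A$ the idle weights of stage $k$ have $v_n\ge\tau_k$ and $m_n\le\mu_k+C$. Therefore
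\[
f(\tau_k)\le\mu_k+C-\log n_k\le x_k\sqrt{\tau_k}+k+C .
\]
Since $f$ is nondecreasing, $g(t)\le x_k+1/x_k$ on $[\tau_k(1-x_k^{-2}),\tau_k]$ for all large $k\in\mathcal A$. These intervals are disjoint, and each contributes at least $x_k^{-2}H(x_k+1/x_k)\ge e^{-2}/k$ to $I$. Hence $I=\infty$. \qed

\subsection{Proof of Corollary \ref{c:power}}\label{a:power}

Here $E[r_n]=\prod_{i\le n}\{1+(b/a)i^{q-p}\}^{-1}$. If $q<p-1$, this has a positive limit and $D\le\sum_n\beta_n/\alpha_n<\infty$, so Theorem \ref{t:scale}(a) applies. If $q>p-1$, it decays faster than any power of $n$, so $E[K_\infty]<\infty$. From now on let $q=p-1$, in which case $E[r_n]\sim\Gamma(1+b/a)\,n^{-b/a}$.

(a) The terms of $D$ are $O(n^{-1-p})$, so the claims follow from Theorem \ref{t:scale}(a).

(b) Now $D=\infty$ and \eqref{e:F} holds. By Taylor's formula, $m_n=\chi\log n+O(1)$ and $v_n=\sigma^2\log n+O(1)$. If $\chi>1$, then $f(t)=(\chi-1)t/\sigma^2+O(1)$ and $I<\infty$. If $\chi\le1$, then $f\equiv-\infty$ and $I=\infty$. Theorem \ref{t:test}(a) gives the first claim.

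For $\chi<1$, we have $\log d_n=(1-\chi)\log n+O(1)$ and $\pi_n([0,1-\delta])=O(n^{-\delta(1-\chi)})$ for each $\delta\in(0,1)$. At speed $\sqrt{v_n}$, the rate function is therefore zero at $1$ and infinite elsewhere, and the limit in \eqref{e:lim} is $B(1)$. For $\chi=1$, we have $\log d_n=O(\log\log n)$ and $\liminf_n\pi_n(U)>0$ for every nonempty open $U\subset[0,1]$. Then $J\equiv0$, and the limit is $\max_{[0,1]}B$, which has the law of $|\mathcal N|$.

(c) Fix $0<s<\min(1,b/a)$. Since $\psi(y+s)-\psi(y)\ge s/\{y(y+s)\}$ and $\alpha_n+\beta_n\to0$, formula \eqref{e:beta} gives
\[
-\log E[W_n^s]\ge\frac s{s+\alpha_n+\beta_n}\log\Big(1+\frac b{an}\Big)=(1+o(1))\frac b{an}.
\]
So $E[r_n^s]\le n^{-b/a+o(1)}$. As $(r_n)$ is decreasing and $s<1$,
\[
E\Big[\Big(\sum_{n\ge1}r_n\Big)^s\Big]\le\sum_{k\ge0}2^{ks}E[r_{2^k}^s]<\infty .
\]
By Lemma \ref{l:red}, $K_\infty<\infty$ a.s. \qed

\end{document}
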